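# Exact finite element convergence orders for three-dimensional semilinear control problems with state constraints on a subdomain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study piecewise linear finite elements on quasi-uniform meshes for semilinear elliptic control problems in three dimensions, with a pointwise state constraint on an interior set $\Omega_0$. The known order for the control is $1/2-\varepsilon$, and we determine how far it can be improved. First, under a second order sufficient condition and for mesh sizes that decrease at most geometrically, the order is exactly $(1+D)/2$ whenever the correlation dimension $D$ of the Lagrange multiplier is less than one. Second, if $\partial\Omega_0$ and the bound are of class $C^{1,\alpha}$, $0<\alpha<1$, quadratic growth alone yields discrete local solutions of order $(1+\alpha)/2$. This order is attained for a constant bound, an analytic desired state and nonlinearity, and a strictly convex $\Omega_0$. For strictly convex $C^1$ sets, no order above $1/2$ holds in general.

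**Keywords:** optimal control, finite elements, state constraints, lower error bounds, correlation dimension

**AMS subject classification:** 49M25, 49N60, 65N15, 65N30

## 1 Introduction

This paper is concerned with the exact order of convergence of the finite element method for the problem

$$\text{Minimize } J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1a}$$

subject to

$$-\Delta y+d(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1b}$$

$$y(x)\ge y_c(x)\quad\text{for all }x\in\bar\Omega_0, \tag{1.1c}$$

which we call $(\mathbb P)$. Here $\Omega\subset\mathbb R^3$ is a convex polyhedron and $\bar\Omega_0\subset\Omega$.

For linear-quadratic problems in dimension $n=2,3$, Deckelnick and Hinze [7] and Meyer [11] bounded the $L^2$-error of the control by $ch^{2-n/2-\varepsilon}$. Neitzel, Pfefferer, and Rösch [12, Theorem 10] proved this bound for $(\mathbb P)$ under quadratic growth, with constant $y_c$ and arbitrary open $\Omega_0$. For $n=3$, the exponent $1/2$ is that of an equation with a Dirac right-hand side [3], and it is the natural one for finitely many constraints [9]. If the equation is linear and a smooth bound is imposed on the whole domain, Dirac multipliers do not occur. Casas, Mateos, and Vexler [5] showed that the multiplier then lies in $H^{-1}(\Omega)$ and obtained $\mathcal O(h|\ln h|)$; see Brenner, Gedicke, and Sung [1] for refinements.

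Since a constant bound is smooth, one might expect nearly first order in the setting of [12] as well. We show that this depends on the shape of $\Omega_0$, and that every order in $[1/2,1)$ occurs.

- Let $\Omega_0$ be arbitrary, $y_c$ continuous, and the second order condition on the critical cone satisfied. If consecutive mesh sizes have bounded ratios and $1/2\le s<1$, then
$$\|\bar u-\bar u_h\|_{L^2(\Omega)}=\mathcal O(h^s)\iff(\bar\mu\otimes\bar\mu)\{|x-x'|\le r\}=\mathcal O(r^{2s-1}),$$
where $\bar\mu$ is the multiplier. In this range, no continuous piecewise polynomials of fixed degree on the same meshes have a better order than $\bar u_h$ (Theorem 3).
- If $\partial\Omega_0$ and $y_c$ are of class $C^{1,\alpha}$, $0<\alpha<1$, the order in [12, Theorem 10] improves to $(1+\alpha)/2$, again under quadratic growth only (Theorem 4).
- This order is sharp on every quasi-uniform mesh family, already for $d(y)=y^3$, a trigonometric polynomial $y_d$, a constant bound and a suitable strictly convex $\Omega_0$ (Theorem 6). For $d=0$ and mesh sizes with bounded ratios, it is the exact order for a Baire-generic $C^{1,\alpha}$ bound that excludes the unconstrained minimizer (Theorem 7).

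The proof in [12] restores feasibility by moving towards a fixed Slater point, at a cost given by a maximum norm error. We use instead a direction built from potentials of the multiplier, which is large only where the finite element error can be large. The regularity theory and the examples rest on the concavity of $-|x|/(8\pi)$, the fundamental solution of $\Delta^2$ in $\mathbb R^3$.

## 2 Analysis of Problem $(\mathbb P)$

### 2.1 General setting

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. For a finite measure $\mu\ge0$, we set $\langle\mu,z\rangle=\int z\,d\mu$ and $|\mu|=\langle\mu,1\rangle$. Moreover, $\ell(r):=1+|\ln r|$. Constants $c$ never depend on $h$ or on a radius $r$, and $a\asymp b$ means $a\le cb$ and $b\le ca$.

**Assumption 1.**

- $\Omega\subset\mathbb R^3$ is a bounded convex polyhedron, and $\Omega_0\neq\emptyset$ is open with $K:=\bar\Omega_0\subset\Omega$.
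- $\nu>0$, $y_d\in L^2(\Omega)$, and $y_c\in C(\bar\Omega)$.
- $d(x,y)$ is measurable in $x$ and of class $C^2$ in $y$, with $d_y\ge0$. The functions $d,d_y,d_{yy}$ are bounded at $y=0$, and $d_{yy}$ is locally Lipschitz in $y$, uniformly in $x$.

We fix a convex open set $\Omega_1$ with $K\subset\Omega_1\Subset\Omega$ and a radius $R\in(0,1]$ with $\bar B_R(x)\subset\Omega_1$ for all $x\in K$. We also fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K$.

The space $Y:=H^2(\Omega)\cap H_0^1(\Omega)$ carries the norm $\|y\|_Y:=\|\Delta y\|$. This norm is equivalent to the $H^2$-norm, and $Y\hookrightarrow C^{0,1/2}(\bar\Omega)$. The map $A(y):=-\Delta y+d(\cdot,y)$ is a $C^2$ bijection from $Y$ to $L^2(\Omega)$. Both $A$ and $A^{-1}$ are Lipschitz on bounded sets, cf. [12, Section 2.2]. Thus $(\mathbb P)$ reads

$$\text{Minimize } F(y):=J(y,A(y))\quad\text{subject to } y\in Y,\quad y\ge y_c\text{ on }K.$$

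### 2.2 Optimality conditions for $(\mathbb P)$

We call $(y,\mu)$ a *stationary pair* if $y$ is feasible, $\mu\ge0$ is supported in the active set $\{x\in K: y(x)=y_c(x)\}$, and $F'(y)=\mu$ in $Y^*$. With $u=A(y)$ and $g=y-y_d+\nu d_y(\cdot,y)u\in L^2(\Omega)$, the last condition is

$$\nu(u,-\Delta z)+(g,z)=\langle\mu,z\rangle\qquad\forall z\in Y. \tag{2.1}$$

Every local solution $\bar y$, with control $\bar u=A(\bar y)$, belongs to a unique stationary pair $(\bar y,\bar\mu)$, cf. [12, Section 2.4]. Note that $|\mu|=F'(y)\chi$. The second derivative is

$$F''(y)z^2=\|z\|^2+\nu\|A'(y)z\|^2+\nu\big(A(y),d_{yy}(\cdot,y)z^2\big).$$

It differs from $\nu\|z\|_Y^2$ by a weakly sequentially continuous form. For $y$ in a bounded set, Young's inequality gives a $\lambda\ge0$ with

$$F''(y)z^2+\lambda\|z\|^2\ge\tfrac\nu2\|z\|_Y^2. \tag{2.2}$$

We use two conditions on a local solution.

**(QG)** There is $\beta>0$ with $F(y)\ge F(\bar y)+\beta\|y-\bar y\|_Y^2$ for all feasible $y$ in a closed ball $\mathcal B\subset Y$ around $\bar y$.

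**(SSC)** $F''(\bar y)z^2>0$ for all $z\in Y\setminus\{0\}$ with $z\ge0$ on the active set and $\langle\bar\mu,z\rangle=0$.

Condition (QG) is equivalent to the growth hypothesis of [12, Theorem 10], and it follows from (SSC), see [4]. Assumption 4 of [12] is the stronger requirement that $F''(\bar y)$ be coercive on all of $Y$.

### 2.3 Potentials of the multiplier

In this subsection, $K$ may be any compact subset of $\Omega$, and $\mu\ge0$ is a finite measure on $K$. With $k_r(x):=(r^2+|x|^2)^{-1/2}$ for $r\ge 0$, we define

$$P_r:=k_r*\mu,\qquad I(r):=\langle\mu,P_r\rangle,\qquad Q(r):=\int\mu(\bar B_r(x))\,d\mu(x).$$

The (lower) *correlation dimension* of $\mu$ is

$$D(\mu):=\liminf_{r\to0}\frac{\ln Q(r)}{\ln r},\qquad D(0):=\infty.$$

The function $I(r)$ is nonincreasing and $rI(r)$ is nondecreasing. A splitting into dyadic shells gives

$$\frac{\mu(\bar B_r(x))}{\sqrt2\,r}\le P_r(x)\le2\sum_{j\ge0}\frac{\mu(\bar B_{2^jr}(x))}{2^jr},\qquad \frac{Q(r)}{\sqrt2\,r}\le I(r)\le2\sum_{j\ge0}\frac{Q(2^jr)}{2^jr}. \tag{2.3}$$

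Hence, for $0\le\alpha<1$ and $r\to0$,

$$Q(r)=\mathcal O(r^\alpha)\iff I(r)=\mathcal O(r^{\alpha-1}),\qquad Q(r)\asymp r^\alpha\ \Longrightarrow\ I(r)\asymp r^{\alpha-1}. \tag{2.4}$$

**Lemma 1.** *For $0<r\le1$,*

$$\|\nabla P_r\|+\|\chi P_r\|_{H^1(\Omega)}+r\|\chi P_r\|_Y+r^{-1}\|P_0-P_r\|\le cI(r)^{1/2}.$$

*Proof.* The function $\phi_r:=-\Delta k_r/(4\pi)=3r^2k_r^5/(4\pi)$ is positive and satisfies $\phi_r*k_0=k_r$. Hence $\phi_r*k_r\le k_r$, and

$$\int_{\mathbb R^3}|\nabla P_r|^2=\int_{\mathbb R^3}P_r(-\Delta P_r)=4\pi\langle\mu,\phi_r*k_r*\mu\rangle\le4\pi I(r).$$

Since $0\le-\Delta P_r\le3r^{-2}P_r$, we also get $\|\Delta P_r\|^2\le12\pi r^{-2}I(r)$. Together with $\|P_r\|\le c|\mu|\le cI(r)^{1/2}$, this bounds the first three terms.

For the last term, put $q_r:=k_0-k_r$. Then $0\le q_1\le\min\{|x|^{-1},|x|^{-3}\}$, so that

$$q_1*q_1(x)\le2\|q_1\|_{L^2(\mathbb R^3)}\|q_1\|_{L^2(\mathbb R^3\setminus B_{|x|/2}(0))}\le ck_1(x).$$

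Scaling gives $q_r*q_r\le cr^2k_r$. Thus $\|P_0-P_r\|^2\le\langle\mu,q_r*q_r*\mu\rangle\le cr^2I(r)$. □

The singular part of a state is the concave function

$$W(x):=-\frac1{8\pi\nu}\int|x-\xi|\,d\mu(\xi),\qquad-\Delta W=\frac{P_0}{4\pi\nu}.$$

Its Lipschitz constant is at most $c|\mu|$.

**Lemma 2.** *Let $u,g\in L^2(\Omega)$ satisfy (2.1), and let $y\in Y$ solve $-\Delta y=u-b$ with $b\in L^\infty(\Omega)$. Put $M:=|\mu|+\|g\|+\|b\|_\infty$. Then*

$$\|u+\Delta W\|_{H^2(\Omega)}+\|y\|_{W^{1,\infty}(\Omega_1)}\le cM, \tag{2.5}$$

$$r^{-3/2}\|\nabla^2(y-W)\|_{L^2(B_r(x))}\le cM\ell(r)\qquad(x\in K,\ 0<r\le R). \tag{2.6}$$

*If $\mu$ has no atoms, then $y\in C^1(\Omega)$. If $\mu(B_r(x))\le cr^\alpha$ for all balls, with $0<\alpha<1$, then $y\in C^{1,\alpha}_{\rm loc}(\Omega)$.*

*Proof.* We have $-\Delta(\chi P_0/4\pi)=\mu+g_1$, where $g_1$ is smooth and $\|g_1\|\le c|\mu|$. By (2.1), the function $\nu u-\chi P_0/4\pi$ is the solution in $Y$ of Poisson's equation with right-hand side $-g-g_1$. As $(1-\chi)P_0$ is smooth, the first bound in (2.5) follows.

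Consequently, both $y-W$ and $-\Delta(y-W)=u+\Delta W-b$ are bounded by $cM$ in $L^\infty(\Omega)$. The Calderón–Zygmund constant grows linearly in $p$ [16, Chapter II], so

$$\|y-W\|_{W^{2,p}(\Omega')}\le c(\Omega')\,pM\qquad(2\le p<\infty,\ \Omega'\Subset\Omega).$$

The choice $p=4$ completes (2.5). Hölder's inequality with $p=1+\ell(r)$ gives (2.6).

Since $y-W\in C^{1,\alpha}_{\rm loc}(\Omega)$ for every $\alpha<1$, it remains to consider

$$\nabla W(x)=-\frac1{8\pi\nu}\int\frac{x-\xi}{|x-\xi|}\,d\mu(\xi).$$

If there are no atoms, this function is continuous by dominated convergence. For $r=|x-x'|$, the integrands at $x$ and $x'$ differ by at most $2\min\{1,r/|x-\xi|\}$. Thus $|\nabla W(x)-\nabla W(x')|\le crP_r(x)$, and (2.3) gives the last assertion. □

### 2.4 Regularity of the multiplier

The next assumption is in force only where it is mentioned.

**Assumption 2.** *For some $\alpha\in(0,1]$, we have $y_c\in C^{1,\alpha}(\bar\Omega)$. Moreover, there is $L>0$ such that every $x\in K$ admits orthonormal vectors $e_1,e_2$ with*

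$$\operatorname{dist}(x\pm re_i,K)\le Lr^{1+\alpha}\qquad(i=1,2,\ \ 0<r\le R).$$

The geometric condition holds if $\Omega_0$ is of class $C^{1,\alpha}$. Indeed, where $K$ is the epigraph of a function $\gamma$, one takes at $(x',x_3)$ a basis of the tangent plane at $(x',\gamma(x'))$. The condition is also preserved under finite unions, so re-entrant edges are allowed.

Bounding the potential of a multiplier at contact points is a classical idea for plate obstacle problems; see Frehse [8], Caffarelli and Friedman [2], and, for thin obstacles, Schild [15]. We use it at a fixed scale $r$ and in two directions only.

**Theorem 1.** *Under Assumption 2, every stationary pair $(y,\mu)$ satisfies*

$$P_r(x)\le c\big(r^{\alpha-1}+\ell(r)\big)\qquad(x\in\mathbb R^3,\ 0<r\le1).$$

*The constant depends on $y$ and $y_d$ only through bounds for $\|y\|_Y$ and $\|y_d\|$.*

*Proof.* Since $P_r\le|\mu|/r$, we may assume $r\le R$. Let first $x\in\operatorname{supp}\mu$, and set

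$$S_r\psi:=\sum_{i=1}^2\big(\psi(x+re_i)+\psi(x-re_i)-2\psi(x)\big).$$

The function $y-y_c$ vanishes at $x$, is nonnegative on $K$, and is Lipschitz on $\Omega_1$ by (2.5). Therefore $S_r(y-y_c)\ge-cr^{1+\alpha}$. Moreover, $|S_ry_c|\le cr^{1+\alpha}$. The Bramble–Hilbert lemma and (2.6) give

$$|S_r(y-W)|\le cr^{1/2}\|\nabla^2(y-W)\|_{L^2(B_r(x))}\le cr^2\ell(r).$$

Altogether, $-S_rW\le c(r^{1+\alpha}+r^2\ell(r))$.

For $a\in\mathbb R^3$, both numbers $|a+re_i|+|a-re_i|-2|a|$ are nonnegative. For at least one index, $(a\cdot e_i)^2\le|a|^2/2$, and then

$$(|a+re_i|+|a-re_i|)^2=2(|a|^2+r^2)+2\sqrt{(|a|^2+r^2)^2-4r^2(a\cdot e_i)^2}\ge4|a|^2+2r^2.$$

The sum of the two numbers is thus at least $\sqrt{4|a|^2+2r^2}-2|a|\ge r^2k_r(a)/2$. Integration yields

$$-S_rW\ge\frac{r^2}{16\pi\nu}P_r(x), \tag{2.7}$$

which proves the claim on $\operatorname{supp}\mu$. For arbitrary $x$, let $x'$ be a nearest point of $\operatorname{supp}\mu$. Then $|x'-\xi|\le2|x-\xi|$ for $\xi\in\operatorname{supp}\mu$, whence $P_r(x)\le2P_r(x')$. □

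## 3 The Discretized Problem $(\mathbb P_h)$

Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of conforming meshes of $\bar\Omega$, consisting of closed tetrahedra. The mesh size $h$ runs through a null sequence $h_1>h_2>\dots$ and is always assumed to be sufficiently small. We say that the family has *bounded ratios* if $\kappa:=\inf_k h_{k+1}/h_k>0$.

Let $U_h$ be the space of continuous piecewise linear functions, and let $V_h:=U_h\cap H_0^1(\Omega)$. The Galerkin solution of (1.1b) in $V_h$ is denoted by $G_h(u)$. We consider the discretization of [12]:

$$\text{Minimize } J(G_h(u_h),u_h)\quad\text{subject to } u_h\in U_h,\quad G_h(u_h)\ge y_c\text{ on }K. \tag{$\mathbb P_h$}$$

### 3.1 The discrete reduced problem

Let $R_h:Y\to V_h$ be the Ritz projection, and put $E_hz:=z-R_hz$. We have

$$\|E_hz\|\le ch^2\|z\|_Y,\qquad\sum_{T\in\mathcal T_h}\|E_hz\|_{L^\infty(T)}^2\le ch\|z\|_Y^2. \tag{3.1}$$

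The second estimate follows from the first by inserting the nodal interpolant and using an inverse inequality on each element.

Replacing a control by its $L^2$-projection onto $V_h$ leaves the discrete state unchanged, and moving towards this projection lowers the cost. Hence local solutions of $(\mathbb P_h)$ lie in $V_h$, and they are the same if all controls in $L^2(\Omega)$ are admitted.

The map $A_h(y):=-\Delta y+d(\cdot,R_hy)$ is a homeomorphism from $Y$ to $L^2(\Omega)$, with $G_h(A_h(y))=R_hy$. Its inverse is obtained by solving $-\Delta y=u-d(\cdot,G_h(u))$. Local solutions $\bar u_h=A_h(y^h)$ of $(\mathbb P_h)$ therefore correspond to local solutions $y^h$ of

$$\text{Minimize } F_h(y):=J(R_hy,A_h(y))\quad\text{subject to } y\in Y,\quad R_hy\ge y_c\text{ on }K.$$

By (3.1), uniformly on bounded subsets of $Y$,

$$\|A_h(y)-A(y)\|+|F_h(y)-F(y)|+\|F_h'(y)-F'(y)\|_{Y^*}\le ch^2. \tag{3.2}$$

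In particular, $\bar u_h\to\bar u$ in $L^2(\Omega)$ is equivalent to $y^h\to\bar y$ in $Y$, and in that case

$$\|\bar u-\bar u_h\|\le c\big(\|y^h-\bar y\|_Y+h^2\big). \tag{3.3}$$

Since $R_h\chi\ge1/2$ on $K$, Slater's condition holds. Thus there is a measure $\mu_h\ge0$ on $\{x\in K:R_hy^h(x)=y_c(x)\}$ with $F_h'(y^h)z=\langle\mu_h,R_hz\rangle$ for all $z\in Y$. As $\bar u_h\in V_h$, this means

$$\nu(\nabla\bar u_h,\nabla\varphi)+(g_h,\varphi)=\langle\mu_h,\varphi\rangle\qquad\forall\varphi\in V_h, \tag{3.4}$$

where $g_h=R_hy^h-y_d+\nu d_y(\cdot,R_hy^h)\bar u_h$.

The next lemma is the localization argument of [6], which is also used in [12].

**Lemma 3.** *Under (QG), there are discrete local solutions $y^h\to\bar y$ with*

$$F(y^h)\le F(\bar y)+c\big(\|E_h\bar y\|_{L^\infty(K)}+h^2\big).$$

*Proof.* The function $\bar y+2\|E_h\bar y\|_{L^\infty(K)}\chi$ is discretely feasible and lies in $\mathcal B$. Let $y^h$ minimize $F_h$ among the discretely feasible points of $\mathcal B$. Then (3.2) gives the inequality.

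By (3.1), every weak accumulation point of $y^h$ is feasible for $(\mathbb P)$. Its value is at most $F(\bar y)$, so it equals $\bar y$. Hence $A(y^h)\rightharpoonup\bar u$ and $\|A(y^h)\|\to\|\bar u\|$. The convergence is therefore strong, and $y^h$ eventually lies in the interior of $\mathcal B$. □

### 3.2 Auxiliary results

**Lemma 4.** *For every finite measure $\mu\ge0$ on $K$ and every $z\in Y$,*

$$\langle\mu,|E_hz|\rangle\le c\Big(h\sum_T\mu(T)^2\Big)^{1/2}\|z\|_Y\le chI(h)^{1/2}\|z\|_Y.$$

*Proof.* Use the Cauchy–Schwarz inequality, (3.1), and $\sum_T\mu(T)^2\le cQ(h)\le chI(h)$. □

We need the interior estimate of Schatz and Wahlbin [14, Theorem 5.1 and Corollary 5.1]. It provides a constant $c_0$ such that, for $B_r(x)\subset\Omega_1$ and $r\ge c_0h$,

$$|E_hz(x)|\le c\,\ell(h)\inf_{\varphi\in V_h}\|z-\varphi\|_{L^\infty(B_{r/2}(x))}+cr^{-3/2}\|E_hz\|.$$

We may take $c_0\ge2$. If $z$ is affine on $B_r(x)$, the infimum vanishes, and hence

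$$|E_hz(x)|\le ch^2r^{-3/2}\|z\|_Y. \tag{3.5}$$

For $r\le c_0h$, estimate (3.5) holds for all $z\in Y$ by (3.1).

From this we derive a localized estimate in the spirit of [13]. Let $\Lambda_h:=\{h,2h,4h,\dots\}\cap(0,1]$.

**Lemma 5.** *Every stationary pair $(y,\mu)$ satisfies*

$$|E_hy|\le c\Psi_h\ \text{ on }K,\qquad\text{where }\ \Psi_h:=h^2\chi\Big(\ell(h)^2+\sum_{r\in\Lambda_h}P_r\Big).$$

*The constant depends on $y$ and $y_d$ only through bounds for $\|y\|_Y$ and $\|y_d\|$.*

*Proof.* Fix $x\in K$. Let $r_j=2^jh$, and let $m$ be the largest index with $r_m\le R$. Choose scaled cut-off functions $\eta_j\in C_c^\infty(B_{r_j}(x))$ that equal one on $B_{r_j/2}(x)$. By Poincaré's inequality, there are affine functions $a_j$ such that $w_j:=\eta_j(y-a_j)$ satisfies

$$\|w_j\|_Y\le c\|\nabla^2y\|_{L^2(B_{r_j}(x))}.$$

We split

$$y=w_0+\sum_{j=1}^m(w_j-w_{j-1})+(y-w_m).$$

Here $w_j-w_{j-1}$ is affine on $B_{r_j/4}(x)$, and $y-w_m$ is affine on $B_{R/4}(x)$. Applying (3.5) to each term, with $r=h$ for $w_0$, we find

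$$|E_hy(x)|\le ch^2\Big(\|y\|_Y+\sum_{j=0}^mr_j^{-3/2}\|\nabla^2y\|_{L^2(B_{r_j}(x))}\Big).$$

By (2.6), the part $y-W$ contributes at most $c\ell(h)^2$ to the sum. For $W$, Minkowski's inequality gives

$$r^{-3/2}\|\nabla^2W\|_{L^2(B_r(x))}\le c\int r^{-3/2}\big\||\cdot-\xi|^{-1}\big\|_{L^2(B_r(x))}\,d\mu(\xi)\le cP_r(x).\qquad\square$$

The last lemma follows the pattern of inverse theorems for non-nested meshes, cf. Widlund [17].

**Lemma 6.** *Let $(\bar y,\bar\mu)$ be stationary, and let $I$ refer to $\bar\mu$. If $v$ is continuous and piecewise polynomial of degree at most $k$ on $\mathcal T_h$, then*

$$\|\nabla v\|\le c\big(h^{-1}\|\bar u-v\|+I(h)^{1/2}+1\big), \tag{3.6}$$

$$I(t)^{1/2}\le c\big(t^{-1}\|\bar u-v\|+I(h)^{1/2}+1\big)\qquad(0<t\le h). \tag{3.7}$$

*The constants may depend on $k$, but not on $v$ or $t$.*

*Proof.* Put $\tilde u:=\bar u-(P_0-P_h)/(4\pi\nu)$. Lemma 1 and (2.5) show that

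$$\|\bar u-\tilde u\|\le chI(h)^{1/2},\qquad\|\nabla\tilde u\|\le c\big(I(h)^{1/2}+1\big).$$

On each element, subtract the mean of $\tilde u$ from $v$ and apply the inverse and Poincaré inequalities. This gives $\|\nabla v\|\le ch^{-1}\|v-\tilde u\|+c\|\nabla\tilde u\|$, and (3.6) follows.

Next, we test (2.1) with $z=\chi P_t$ and use Lemma 1:

$$I(t)=\nu(\bar u-v,-\Delta z)+\nu(\nabla v,\nabla z)+(g,z)\le c\big(t^{-1}\|\bar u-v\|+\|\nabla v\|+1\big)I(t)^{1/2}.$$

Inserting (3.6) yields (3.7). □

## 4 Convergence Analysis

Unless stated otherwise, $I$, $Q$ and $\Psi_h$ now refer to the multiplier $\bar\mu$ of a local solution. There are three steps:

- We bound the error in terms of the energies $I(r)$.
- We combine this bound with Lemma 6 to obtain the exact order.
- Under Assumption 2, we replace (SSC) by (QG).

### 4.1 An error estimate in terms of the multiplier

**Theorem 2.** *Assume (SSC), and let $\bar u_h\to\bar u$ be any sequence of local solutions of $(\mathbb P_h)$; such a sequence exists by Lemma 3. Then*

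$$\|\bar u-\bar u_h\|\le c\delta_h,\qquad\text{where }\ \delta_h^2:=h^2\Big(\ell(h)^2+\sum_{r\in\Lambda_h}I(r)\Big).$$

*Proof.* Put $w:=y^h-\bar y$ and $\rho:=\|w\|_Y$. Then $\rho\to0$, and by (3.3) it suffices to prove $\rho\le c\delta_h$.

*Step 1: the discrete multiplier.* Let $\varphi_i$ be the nodal basis of $V_h$, and set $m_i:=\langle\mu_h,\varphi_i\rangle$. The function $\varphi=\sum_im_i\varphi_i$ satisfies $\|\nabla\varphi\|^2\le ch\sum_im_i^2$. Testing (3.4) with it gives

$$\sum_im_i^2\le ch\big(\|\nabla\bar u_h\|+1\big)^2.$$

An element $T$ that meets $K$ has only interior vertices, and $\mu_h(T)$ is at most the sum of the corresponding four numbers $m_i$. By (3.6) and (3.3), we obtain $h\sum_T\mu_h(T)^2\le c(\rho+\delta_h)^2$. Now

$$\langle\mu_h-\bar\mu,z\rangle=\big(F_h'(y^h)-F'(\bar y)\big)z+\langle\mu_h,E_hz\rangle.$$

Thus (3.2) and Lemma 4 imply

$$|\langle\mu_h-\bar\mu,z\rangle|\le c(\rho+\delta_h)\|z\|_Y\qquad\forall z\in Y. \tag{4.1}$$

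*Step 2: the majorant.* By definition, $\langle\bar\mu,\Psi_h\rangle\le c\delta_h^2$. Lemma 1 and the monotonicity of $I$ give

$$\|\Psi_h\|_Y\le ch^2\ell(h)^2+ch^2\sum_{r\in\Lambda_h}r^{-1}I(r)^{1/2}\le ch^2\ell(h)^2+chI(h)^{1/2}\le c\delta_h.$$

With (4.1), it follows that $\langle\mu_h,\Psi_h\rangle\le c\delta_h(\rho+\delta_h)$.

*Step 3: complementarity.* Feasibility and Lemma 5 yield

$$R_hw\le E_h\bar y\le c\Psi_h\ \text{ on }\operatorname{supp}\mu_h,\qquad R_hw\ge E_h\bar y\ge-c\Psi_h\ \text{ on the active set of }\bar y. \tag{4.2}$$

We integrate these inequalities against $\mu_h$ and $\bar\mu$, respectively. Using (3.2) in the first case and Lemma 4 in the second, we get

$$F'(y^h)w\le c\delta_h(\rho+\delta_h),\qquad F'(\bar y)w\ge-c\delta_h(\rho+\delta_h). \tag{4.3}$$

*Step 4: conclusion.* Suppose that $\rho/\delta_h\to\infty$ along a subsequence. We may assume that $z_h:=w/\rho$ converges to some $z$, weakly in $Y$ and uniformly. Since

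$$F'(y^h)w=F'(\bar y)w+F''(\bar y)w^2+o(\rho^2),$$

(4.3) implies $\limsup F''(\bar y)z_h^2\le0$ and $\langle\bar\mu,z\rangle=0$.

Moreover, $R_hz_h\to z$ uniformly and $\|\Psi_h\|_\infty/\rho\to0$. By (4.2), $z\ge0$ on the active set. Weak lower semicontinuity and (SSC) now force $z=0$. But then $F''(\bar y)z_h^2\to\nu>0$, a contradiction. □

### 4.2 The exact order

We define the *order of convergence* as

$$s^*:=\liminf_{h\to0}\frac{\ln\|\bar u-\bar u_h\|}{\ln h}.$$

It is the supremum of all $s$ with $\|\bar u-\bar u_h\|=\mathcal O(h^s)$. For a fixed $k\ge1$, let $\operatorname{dist}_h(\bar u)$ be the $L^2$-distance of $\bar u$ from the continuous piecewise polynomials of degree at most $k$ on $\mathcal T_h$.

**Theorem 3.** *Let the assumptions of Theorem 2 hold.*

(i) *If $Q(r)\asymp r^\alpha$ as $r\to0$, with $0\le\alpha<1$, then*
$$\|\bar u-\bar u_h\|\asymp\operatorname{dist}_h(\bar u)\asymp h^{(1+\alpha)/2}.$$

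(ii) *The error is $o(h^{1/2})$ if and only if $\bar\mu$ has no atoms.*

(iii) *If the meshes have bounded ratios and $1/2\le s<1$, then*
$$\|\bar u-\bar u_h\|=\mathcal O(h^s)\iff\operatorname{dist}_h(\bar u)=\mathcal O(h^s)\iff Q(r)=\mathcal O(r^{2s-1}).$$
*In particular, $s^*=(1+D(\bar\mu))/2$ if $D(\bar\mu)<1$, and $s^*\ge1$ otherwise.*

*Proof.* Suppose that $Q(r)=\mathcal O(r^\alpha)$ with $0\le\alpha<1$. By (2.4), the sum in $\delta_h$ is bounded by a geometric series, and $\delta_h\le ch^{(1+\alpha)/2}$. Since $\operatorname{dist}_h(\bar u)\le\|\bar u-\bar u_h\|$, this proves the upper error bounds in (i) and (iii).

For the lower bound in (i), we use (2.4) and (3.7) with $t=\theta h$:

$$(\theta h)^{(\alpha-1)/2}\le c(\theta h)^{-1}\operatorname{dist}_h(\bar u)+ch^{(\alpha-1)/2}.$$

For a small fixed $\theta$, the last term is absorbed by the left-hand side.

If $\bar\mu$ has an atom, then (i) applies with $\alpha=0$. Otherwise $Q(r)\to0$, so the bounded function $rI(r)$ tends to zero by (2.3). Dominated convergence gives

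$$h\sum_{r\in\Lambda_h}I(r)=\sum_{r\in\Lambda_h}\frac hr\,rI(r)\to0,$$

which proves (ii).

To complete (iii), let $\operatorname{dist}_h(\bar u)=\mathcal O(h^s)$, and put $a(r):=r^{1-s}I(r)^{1/2}$. For small $r$, choose a mesh with $\kappa r\le h\le r$. Then $I(h)\le I(r)/\kappa$. For $\theta\le\kappa$, estimate (3.7) with $t=\theta r$ gives

$$a(\theta r)\le c\theta^{-s}+c\theta^{1-s}a(r),$$

with $c$ independent of $\theta$. Fix $\theta$ such that $c\theta^{1-s}\le1/2$. Iteration shows that $a$ is bounded near zero. By (2.4), $Q(r)=\mathcal O(r^{2s-1})$. □

The lower bounds concern only the approximability of $\bar u$. They therefore hold for every method with such discrete controls, however the state constraint is discretized.

### 4.3 Error estimate under quadratic growth

**Theorem 4.** *Let Assumption 2 and (QG) hold. Then there are local solutions $\bar u_h$ of $(\mathbb P_h)$ with*

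$$\|\bar u-\bar u_h\|\le c\varepsilon_h,\qquad\varepsilon_h:=\begin{cases}h^{(1+\alpha)/2},&0<\alpha<1,\\ h|\ln h|,&\alpha=1.\end{cases}$$

*Proof.* By Theorem 1 and Lemmas 4 and 5, every stationary pair $(y,\mu)$ satisfies

$$\|E_hy\|_{L^\infty(K)}\le c\varepsilon_h^2,\qquad\langle\mu,|E_hz|\rangle\le c\varepsilon_h\|z\|_Y\quad\forall z\in Y. \tag{4.4}$$

The constants are uniform for bounded $\|y\|_Y$ and $\|y_d\|$. In particular, the sequence from Lemma 3 fulfills $F(y^h)\le F(\bar y)+c\varepsilon_h^2$.

We construct a feasible point near $y^h$ by a proximal step. Choose $\lambda$ such that (2.2) holds on $\mathcal B$, and let $\hat y$ minimize

$$H(y):=F(y)+\tfrac\lambda2\|y-y^h\|^2$$

among the points of $\mathcal B$ that are feasible for $(\mathbb P)$. From (QG) and $H(\hat y)\le H(\bar y)$, we obtain

$$\beta\|\hat y-\bar y\|_Y^2\le\tfrac\lambda2\|\bar y-y^h\|^2\to0.$$

Thus $\hat y$ lies in the interior of $\mathcal B$, and $H'(\hat y)=\hat\mu$ for a multiplier $\hat\mu$. The pair $(\hat y,\hat\mu)$ is stationary for $(\mathbb P)$ with desired state $y_d-\lambda(\hat y-y^h)$. This desired state is bounded in $L^2(\Omega)$, so (4.4) applies to $(\hat y,\hat\mu)$ uniformly in $h$.

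Put $w:=y^h-\hat y$. On $\operatorname{supp}\hat\mu$, we have $w\ge E_h\hat y+E_hw$. Hence $\langle\hat\mu,w\rangle\ge-c\varepsilon_h^2-c\varepsilon_h\|w\|_Y$. By (2.2), (QG) and Young's inequality,

$$\begin{aligned}F(\bar y)+c\varepsilon_h^2\ge F(y^h)=H(y^h)&\ge H(\hat y)+\langle\hat\mu,w\rangle+\tfrac\nu4\|w\|_Y^2\\&\ge F(\bar y)+\beta\|\hat y-\bar y\|_Y^2+\tfrac\nu8\|w\|_Y^2-c\varepsilon_h^2.\end{aligned}$$

Therefore $\|y^h-\bar y\|_Y\le c\varepsilon_h$, and (3.3) concludes the proof. □

## 5 Sharpness for Constant Bounds

We now fix the equation, the objective and a constant bound, and vary only $\Omega_0$.

### 5.1 Prescribing the multiplier

**Assumption 3.** *There is $y_0\in Y$ such that $F'(y_0)=0$ and $F''(y_0)$ is coercive on $Y$. The bound $y_c$ is a positive constant, the set $S:=\{y_0=y_c\}$ is nonempty, and $\nabla y_0\ne0$ on $S$.*

By Lemma 2, $y_0\in C^1(\Omega)$. Thus $S$ is a compact $C^1$ surface in $\Omega$.

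**Theorem 5.** *Let Assumption 3 hold, and let $\sigma$ be any probability measure on $S$. For every sufficiently small $\tau>0$, there are an open set $\Omega_0\Subset\Omega$ and a bi-Lipschitz map $\Phi$ of $S$ onto $\partial\Omega_0$ with the following properties.*

(i) *Problem $(\mathbb P)$ has a local solution $\bar y$ whose multiplier is the image measure $\tau\Phi_\#\sigma$. The form $F''(\bar y)$ is coercive on $Y$, and $\Omega_0=\{\bar y>y_c\}$.*

(ii) *If $\sigma$ has no atoms, then $\Omega_0$ is of class $C^1$. If $\sigma(B_r(x))\le cr^\alpha$ for all balls, with $0<\alpha<1$, then $\Omega_0$ is of class $C^{1,\alpha}$.*

*Proof.* The flow of a smooth vector field transversal to $S$ provides a bi-Lipschitz $C^1$ map $X$ from $S\times[-t_0,t_0]$ onto a compact neighborhood $N\subset\Omega$ of $S$, with

$$X(x,0)=x,\qquad\partial_t(y_0\circ X)\ge2.$$

Let $m\ge0$ be a measure on $N$ of mass $\tau$. By the inverse function theorem, the equation $F'(y)=m$ has a unique solution $y[m]$ near $y_0$, and this solution is Lipschitz in $m\in Y^*$. In particular, $\|y[m]-y_0\|_Y\le c\tau$.

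We subtract the equations (2.1) for $y[m]$ and $y_0$ and apply Lemma 2, with $N$ in place of $K$, to the difference. Here $M\le c\tau$. Hence $y[m]-y_0$ has Lipschitz constant at most $c\tau$ on $N$.

Let $L_0$ be one plus the Lipschitz constant of $y_0\circ X$. The set $\Gamma$ of $L_0$-Lipschitz functions $\gamma:S\to[-t_0,t_0]$ is compact and convex in $C(S)$. For $\gamma\in\Gamma$, define

$$\Phi_\gamma(x):=X(x,\gamma(x)),\qquad m_\gamma:=\tau(\Phi_\gamma)_\#\sigma,\qquad\psi_\gamma:=y[m_\gamma]\circ X.$$

For small $\tau$, the function $\psi_\gamma$ is $L_0$-Lipschitz and increases in $t$ with slope at least one. Moreover, $|\psi_\gamma(x,0)-y_c|\le c\tau<t_0$. Therefore $\psi_\gamma(x,t)=y_c$ has exactly one solution $t=:(\Theta\gamma)(x)$, and $|t|<t_0$. With this $t$,

$$|(\Theta\gamma)(x)-(\Theta\gamma)(x')|\le|\psi_\gamma(x',t)-\psi_\gamma(x,t)|\le L_0|x-x'|.$$

Thus $\Theta$ maps $\Gamma$ into itself.

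If $\gamma_j\to\gamma$ uniformly, then $m_{\gamma_j}\to m_\gamma$ in $Y^*$, because $Y\hookrightarrow C^{0,1/2}(\bar\Omega)$. It follows that $\psi_{\gamma_j}\to\psi_\gamma$ and $\Theta\gamma_j\to\Theta\gamma$ uniformly. Schauder's theorem yields a fixed point $\gamma$.

Put $\Phi:=\Phi_\gamma$, $\bar y:=y[m_\gamma]$, and $\Omega_0:=\{\bar y>y_c\}$. The map $\Phi$ is bi-Lipschitz. Outside $N$, the function $|y_0-y_c|$ is bounded away from zero. For small $\tau$, we therefore have

$$\{\bar y=y_c\}=\Phi(S)=\partial\Omega_0,\qquad\bar\Omega_0=\{\bar y\ge y_c\}\subset\Omega.$$

Hence $(\bar y,m_\gamma)$ is a stationary pair. Coercivity of $F''(\bar y)$ follows by continuity, and it implies local optimality.

Under the hypotheses of (ii), Lemma 2 shows that $\bar y$ is locally of class $C^1$ or $C^{1,\alpha}$, respectively. The slope bound gives $\nabla\bar y\ne0$ on $\partial\Omega_0$, so the implicit function theorem applies. □

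### 5.2 An example with analytic data

Let $\Omega=(0,\pi)^3$, $\nu>0$, and $d(y)=\vartheta y^3$ with $\vartheta\in\{0,1\}$. We set

$$y_0=\sin x_1\sin x_2\sin x_3,\qquad u_0=3y_0+\vartheta y_0^3,\qquad y_d=y_0+\nu\big(-\Delta u_0+3\vartheta y_0^2u_0\big).$$

Choose a ball $B\Subset\Omega$ around the center of the cube on which $\nabla^2y_0\le-\frac12\mathrm{Id}$. Fix a constant $y_c\in(0,1)$ with $\{y_0\ge y_c\}\subset B$.

**Theorem 6.** *For these data and each $\alpha\in[0,1)$, there are a strictly convex set $\Omega_0$ and a local solution $\bar y$, with $F''(\bar y)$ coercive on $Y$, such that the following holds. Let $\{\mathcal T_h\}$ be any mesh family as in Section 3, and let $\bar u_h\to\bar u$ be any sequence of discrete local solutions.*

(i) *If $\alpha>0$, then $\Omega_0$ is of class $C^{1,\alpha}$, and*
$$\|\bar u-\bar u_h\|\asymp\operatorname{dist}_h(\bar u)\asymp h^{(1+\alpha)/2}.$$

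(ii) *If $\alpha=0$, then $\Omega_0$ is of class $C^1$, and the error is $o(h^{1/2})$. For meshes with bounded ratios, it is not $\mathcal O(h^s)$ for any $s>1/2$.*

*Proof.* Since $u_0=A(y_0)\in Y$, integration by parts gives $F'(y_0)=0$. Since $u_0y_0\ge0$, we have $F''(y_0)z^2\ge\nu\|A'(y_0)z\|^2$. The only critical point of $y_0$ in $B$ is the center. Thus Assumption 3 holds.

On a smooth arc in $S$, take a symmetric Cantor set with $2^j$ intervals of relative length $l_j$ in generation $j$. Let $\sigma$ give mass $2^{-j}$ to each of these intervals.

- For $\alpha>0$, choose $l_j=2^{-j/\alpha}$. Then $\sigma(B_r(x))\asymp r^\alpha$ for $x\in\operatorname{supp}\sigma$ and $r\le1$, so $Q(r)\asymp r^\alpha$.
- For $\alpha=0$, choose $l_j=4^{-j^2}$. Then $\sigma$ has no atoms, and $Q(cl_j)\ge2^{-j}$ shows that $D(\sigma)=0$.

Bi-Lipschitz maps preserve these properties. Theorems 5 and 3 therefore give all assertions except convexity.

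To prove convexity, note that

$$-\Delta(\bar y-y_0-W)=(\bar u-u_0+\Delta W)-\vartheta(\bar y^3-y_0^3).$$

By (2.5), applied to $\bar y-y_0$, the right-hand side is $\mathcal O(\tau)$ in $C^{0,1/2}(\bar\Omega)$. Interior Schauder estimates give $\|\bar y-y_0-W\|_{C^2(\bar B)}\le c\tau$. For small $\tau$, the function $\bar y-W$ is thus strictly concave on $B$, and $\bar\Omega_0\subset B$. Since $W$ is concave, $\bar y$ is strictly concave on $B$ as well. □

For $\vartheta=0$, the continuous and discrete problems are strictly convex, so the theorem concerns their unique global solutions.

**Remark 1.** Theorem 2 can give more than the Hölder regularity of the state suggests. In Theorem 5, let $\sigma$ have surface density proportional to $|x-x_0|^{\alpha-2}$, where $x_0\in S$ and $0<\alpha<1/2$. Then $\sigma(B_r(x))\le cr^\alpha$, and this is attained up to a constant at $x_0$. By (2.7) and Lemma 2, the gradient of $\bar y$ has Hölder exponent exactly $\alpha$. Taking the square root of the corresponding maximum norm estimate gives the order $(1+\alpha)/2$. However, $\sigma(B_r(x))\le cr^2|x-x_0|^{\alpha-2}$ for $|x-x_0|\ge2r$. Hence $Q(r)\asymp r^{2\alpha}$, and the true order is $1/2+\alpha$.

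## 6 Generalizations

### 6.1 Typical nonconstant bounds

Nonconstant bounds are discussed in [12, Section 6.3]. For the linear equation, we show that the order of Theorem 4 is typical among them.

Let $d=0$ and $0<\alpha<1$, and fix $y_d$ and a set $\Omega_0$ of class $C^{1,\alpha}$. With $y_0$ the unconstrained minimizer, define the open set

$$\mathcal A:=\{y_c\in C^{1,\alpha}(\bar\Omega):\ \max_K(y_c-y_0)>0\}.$$

It consists exactly of the bounds for which $\bar\mu\ne0$.

**Theorem 7.** *In this setting, there is a dense $G_\delta$ subset of $\mathcal A$ on which $D(\bar\mu)=\alpha$. For these bounds, $s^*=(1+\alpha)/2$ on every mesh family with bounded ratios.*

*Proof.* Theorem 1 and (2.3) give $\bar\mu(B_r(x))\le cr^\alpha$. Hence $D(\bar\mu)\ge\alpha$ throughout $\mathcal A$.

Along a convergent sequence of bounds, the optimal states and multipliers stay bounded. Their weak and weak-$*$ limits form a stationary pair for the limiting bound, and that pair is unique. Thus $I(r)$ depends continuously on $y_c$ for each $r>0$. By (2.4), the set where $D(\bar\mu)=\alpha$ is

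$$\bigcap_{\alpha'\in(\alpha,1)\cap\mathbb Q}\ \bigcap_{j\in\mathbb N}\ \bigcup_{0<r\le1}\{y_c\in\mathcal A:\ I(r)>jr^{\alpha'-1}\},$$

which is a $G_\delta$ set.

For density, we use standard facts on the Hausdorff measure $\mathcal H^\alpha$ from [10, Chapter 8]. Let $y_c\in\mathcal A$. The growth bound for $\bar\mu\ne0$ implies $\mathcal H^\alpha(\operatorname{supp}\bar\mu)>0$. Hence $\operatorname{supp}\bar\mu$ contains a compact set $Z$ with $0<\mathcal H^\alpha(Z)<\infty$. By Frostman's lemma, $Z$ carries a probability measure $\sigma$ with $\sigma(B_r(x))\le cr^\alpha$. A set of finite $\mathcal H^\alpha$-measure has zero Riesz $\alpha$-capacity, so

$$\iint|x-\xi|^{-\alpha}\,d\sigma(x)\,d\sigma(\xi)=\infty.$$

This forces $D(\sigma)\le\alpha$.

Let $z\in Y$ solve $(z,\varphi)+\nu(\Delta z,\Delta\varphi)=\langle\sigma,\varphi\rangle$ for all $\varphi\in Y$. By Lemma 2, $\chi z\in C^{1,\alpha}(\bar\Omega)$. For $\tau>0$, the pair $(\bar y+\tau z,\bar\mu+\tau\sigma)$ is stationary for the bound $y_c+\tau\chi z$, and

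$$D(\bar\mu+\tau\sigma)\le D(\sigma)\le\alpha.$$

Letting $\tau\to0$ proves density. The statement on $s^*$ follows from Theorem 3, since (SSC) holds for $d=0$. □

### 6.2 Limits of the results

For $D(\bar\mu)\ge1$, we prove only that the order is at least one, and we do not claim that the logarithm in Theorem 4 is optimal. Theorem 2 uses (SSC). Whether it holds under (QG) alone for arbitrary $\Omega_0$ is left open.
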